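# One Unimodal Step, Two Gaussian Steps: The Exact Expressive Bottleneck of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, van Breugel and van der Schaar argued that diffusion models have an *expressive bottleneck*, because a Gaussian denoiser cannot fit a multimodal posterior. We extend the bottleneck from Gaussians to all unimodal densities, and to all mixtures of subexponentially many of them. For every variance schedule, we determine the worst-case local and global denoising errors to leading order in the dimension $D$. Under the best $T$-step schedule, the global error per coordinate tends to $T\log\cosh(\Lambda/T)$ for Gaussian denoisers and to $2T\log\cosh(\Lambda/2T)$ for unimodal ones, where $\Lambda$ is explicit. Allowing arbitrary unimodal denoisers is therefore worth exactly as much as doubling the number of Gaussian steps. The upper bounds hold in every dimension and come from a log-concave analogue of Stam's inequality. The lower bounds are attained by finite Gaussian mixtures.

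## 1 Introduction

Diffusion models generate data by undoing a noising process one step at a time, usually with a Gaussian kernel (Ho et al., 2020). The true reverse kernel can be multimodal, which has motivated richer denoisers (Xiao et al., 2022; Guo et al., 2023).

**Current bottleneck theorems.** Li et al. (2024) introduced a local error $\mathcal M_t$ and a global error $\mathcal E$, the KL errors that remain when the network is globally optimized. Their Theorems 3.1 and 3.2 state that both are unbounded over Gaussian mixture data, for Gaussian denoisers with a prescribed isotropic covariance.

Other work quantifies the error of Gaussian kernels. There are path-space bounds of order $D/T$ up to logarithms (Benton et al., 2024), and descriptions through information and denoising curves (Reeves & Pfister, 2025; Chen et al., 2026a; Wainwright, 2026). For a fixed target, Akhtar et al. (2026) show that full covariances improve the rate from $1/T$ to $1/T^2$. Query lower bounds (Xun & Price, 2026; Chen et al., 2026b) address a different obstacle, since they restrict access to the score and leave the shape of the kernel free. To our knowledge, no earlier result measures the bottleneck for all log-concave or all unimodal kernels.

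**Our exact approximation theorems.** We let the denoiser output any mixture of $e^{o(D)}$ unimodal densities, with arbitrary dependence on its input. This class is infinite-dimensional. We find Gaussian mixture data on which it makes an error proportional to $D$ at every step, and we identify the largest possible constants.

**Our method: minimax noise scheduling.** The constants are functions of cross-ratios. This lets us optimize the schedule in closed form, and the same schedule is optimal for Gaussian and for unimodal denoisers.

**Contributions.**

1. We prove an inequality for the KL distance from a density to the log-concave class (Proposition 3.1).
2. We give matching upper and lower bounds on all local errors at once (Theorems 3.1 and 3.2). They also repair the local theorem of Li et al., which cannot hold in fixed dimension (Remark 3.2).
3. We compute the minimax global error and an optimal schedule for every $T$ (Theorem 4.1). An error of order $D/T$ remains even if the schedule is tuned to the data (Theorem 4.2).

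Several ingredients come from earlier work. The upper bound combines log-concave projection (Dümbgen et al., 2011), the transport method of Cordero-Erausquin (2002), and a Hilbert-space form of the ball argument of Elekes (1986). The hard mixtures are superposition codes (Cover, 1972), whose denoising curves were studied by Bustin & Shamai (2013). Random codes with a hidden noise threshold were used against diffusion samplers by Xun & Price (2026) and Chen et al. (2026b).

## 2 Background: Diffusion Models and Smoothed Data

A schedule $\beta_1,\dots,\beta_T\in(0,1)$ defines the forward chain

$$q(x_t\mid x_{t-1})=\mathcal N(x_t;\sqrt{\alpha_t}\,x_{t-1},\beta_tI),\qquad \alpha_t=1-\beta_t,\qquad \bar\alpha_t=\prod_{k\le t}\alpha_k$$

on $\mathbb R^D$. We use the rescaled states $y_t=x_t/\sqrt{\bar\alpha_t}$ and the noise levels $s_t=1/\bar\alpha_t-1$. Then $0=s_0<\dots<s_T$ and

$$y_t=y_{t-1}+n_t,\qquad n_t\sim\mathcal N(0,(s_t-s_{t-1})I).$$

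A backward process is $p(x_{0:T})=p(x_T)\prod_tp(x_{t-1}\mid x_t)$. As in the proofs of Li et al., we take $p(x_T)=q(x_T)$. Any other prior adds a nonnegative term to the global error, so our lower bounds remain valid for it.

For a density $q$, write $\mathsf V(q)=\mathbb E_q|X-\mathbb EX|^2$ for its total variance and $\mathsf J(q)=\mathbb E_q|\nabla\log q|^2$ for its Fisher information. We write $h$ for differential entropy and $H$ for discrete entropy. Logarithms are natural.

Fix $\sigma\in(0,1)$. The data class $\mathcal Q_D$ consists of all laws of $m+\sigma\xi$ with total variance at most $D$, where $\xi\sim\mathcal N(0,I)$ is independent of $m$. It contains every Gaussian mixture of total variance at most $D$ whose component covariances are at least $\sigma^2I$. In all asymptotic statements, $D\to\infty$ while $T$, $\sigma$ and $\bar\alpha_T$ stay fixed.

## 3 Theory: All Unimodal Denoisers Have a Bottleneck

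We first ask how well a log-concave density can approximate a given one. We then define the denoising errors and determine their worst-case values.

### 3.1 Log-concave Approximation

The Cramér–Rao ratio of $q$ is $\rho(q)=\sqrt{\mathsf J(q)\mathsf V(q)}/D\ge1$. Stam's inequality (Stam, 1959), in its $D$-dimensional form, states that

$$h(q)\ge\frac D2\log\frac{2\pi eD}{\mathsf J(q)}.\tag{1}$$

It implies that the best isotropic Gaussian approximates $q$ with KL error at most $D\log\rho(q)$. Log-concave densities do better.

**Proposition 3.1 (Log-concave Stam Inequality).** *Let $q$ be a positive $C^1$ density on $\mathbb R^D$ with finite variance and finite Fisher information. Then*

$$\min_{p\ \text{log-concave}}\mathrm{KL}(q\,\|\,p)\le D\log\frac{1+\rho(q)}2 .$$

*Proof.* See Appendix A. ∎

**Remark 3.1.** Elekes (1986) observed that the convex hull of points $x_i$ is covered by the balls with diameters $[0,x_i]$. The factor $2$ above has the same origin: the log-concave approximation of $X$ can be coupled to lie in the $L^2$ ball with diameter $[0,X]$.

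### 3.2 Denoiser Classes and Their Errors

We call a density *unimodal* if all its superlevel sets are convex. Log-concave densities and multivariate Student densities are examples. We consider the classes

$$\mathcal G_{\rm iso}\subset\mathcal G\subset\mathcal{LC}\subset\mathcal U_K .$$

They consist, in order, of isotropic Gaussians, all nondegenerate Gaussians, log-concave densities, and mixtures of $K$ unimodal densities. Each is closed under translation and scaling, so we may work with $y_t$ in place of $x_t$.

An *$\mathcal F$-denoiser* is a conditional density with $p(\cdot\mid x_t)\in\mathcal F$ for every $x_t$. Its weights and component densities need only be jointly measurable.

**Definition 3.1 (Local Error).** With the infimum taken over $\mathcal F$-denoisers,

$$\mathcal M_t(\mathcal F)=\inf_p\ \mathbb E_{x_t}\mathrm{KL}\big(q(x_{t-1}\mid x_t)\,\|\,p(x_{t-1}\mid x_t)\big).$$

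**Definition 3.2 (Global Error).** With one $\mathcal F$-denoiser for each step,

$$\mathcal E(\mathcal F)=\inf_p\ \mathrm{KL}\big(q(x_{0:T})\,\|\,p(x_{0:T})\big).$$

These are the errors of Li et al., with unrestricted networks. The chain rule gives $\mathcal E=\sum_t\mathcal M_t$.

**Remark 3.2.** Li et al. seek to make every $\mathcal M_t$ large by moving the mixture means apart in fixed dimension. For $t\ge2$ this is impossible. Let $\omega_t$ be their prescribed variance. Whatever the data, the denoiser $\mathcal N(x_t/\sqrt{\alpha_t},\omega_tI)$ has cross-entropy $\frac D2\log(2\pi\omega_t)+\frac{D\beta_t}{2\alpha_t\omega_t}$, while

$$h(x_{t-1}\mid x_t)\ge h(x_{t-1}\mid x_t,x_0)=\frac D2\log\frac{2\pi e\,\beta_t(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}.$$

So $\mathcal M_t$ is bounded independently of the data. The gap is in their Appendix B, where a Gaussian density that depends on the component index is taken outside the sum over components. Their global statement is not contradicted, since it includes $t=1$. Theorem 3.2 below recovers unboundedness at every step by letting $D$ grow.

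### 3.3 Exact Approximation Theorems

A *profile* is a sequence $P$ with $\sigma^2\le P_0\le P_1\le\dots\le P_T\le1$. Define $\rho_t(P)>0$ by

$$\rho_t(P)^2=\frac{(s_t+P_{t-1})(s_{t-1}+P_t)}{(s_{t-1}+P_{t-1})(s_t+P_t)}=1+\frac{(s_t-s_{t-1})(P_t-P_{t-1})}{(s_{t-1}+P_{t-1})(s_t+P_t)}.\tag{2}$$

This quantity increases with $P_t$ and decreases with $P_{t-1}$. Informally, $P_t$ is the part of the data variance that still looks Gaussian at noise level $s_t$.

**Theorem 3.1 (Upper Bound in Every Dimension).** *For every schedule and every $q\in\mathcal Q_D$, the numbers $P_t=D/\mathsf J(y_t)-s_t$ form a profile, and for all $t$,*

$$\mathcal M_t(\mathcal{LC})\le D\log\frac{1+\rho_t(P)}2,\qquad \mathcal M_t(\mathcal G_{\rm iso})\le D\log\rho_t(P).$$

*Proof.* See Appendix B. ∎

Every such bound is asymptotically attained, even against the larger classes.

**Theorem 3.2 (Matching Lower Bound at Every Step).** *Fix a schedule and a profile $P$, and let $\log K=o(D)$. There are finite Gaussian mixtures $q_D\in\mathcal Q_D$ with*

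$$\mathcal M_t(\mathcal U_K)\ge D\log\frac{1+\rho_t(P)}2-o(D)\qquad\text{for all }t=1,\dots,T.$$

*There are also finite Gaussian mixtures in $\mathcal Q_D$ with $\mathcal M_t(\mathcal G)\ge D\log\rho_t(P)-o(D)$ for all $t$.*

*Proof.* See Appendix C. ∎

A strictly increasing profile makes all local errors grow linearly in $D$. Summing over $t$ in the two theorems gives the global error.

**Corollary 3.1 (Exact Global Error).** *For every schedule and $\log K=o(D)$,*

$$\lim_{D\to\infty}\sup_{q\in\mathcal Q_D}\frac{\mathcal E(\mathcal F)}D=\begin{cases}\max_P\sum_t\log\frac{1+\rho_t(P)}2,&\mathcal F\in\{\mathcal{LC},\mathcal U_K\},\\[4pt] \max_P\sum_t\log\rho_t(P),&\mathcal F\in\{\mathcal G_{\rm iso},\mathcal G\}.\end{cases}$$

Since $(1+\rho)/2\ge\sqrt\rho$, the first value is at least half the second.

**Why unimodal denoisers fail.** In our construction, the posterior has exponentially many separated modes that together occupy little volume. A convex set containing many posterior samples also contains their averages. These averages have much higher entropy than the posterior, so the set must be large, and a density with that superlevel set must be small.

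> ***Takeaway:*** Under any schedule, mixtures of subexponentially many unimodal densities remove at most half of the worst-case error of Gaussian denoising.

## 4 Method: Minimax Noise Scheduling

### 4.1 Main Theory

Fix the terminal value $\bar\alpha_T\in(0,1)$ and define $\Lambda>0$ by

$$\cosh^2\Lambda=\bar\alpha_T+\frac{1-\bar\alpha_T}{\sigma^2}.\tag{3}$$

As $\bar\alpha_T\to0$, this becomes $\cosh\Lambda=1/\sigma$. The minimax error per coordinate is

$$\mathcal R_{D,T}(\mathcal F)=\frac1D\ \inf_{\text{schedules}}\ \sup_{q\in\mathcal Q_D}\mathcal E(\mathcal F),$$

where the infimum runs over $T$-step schedules with this terminal value.

**Theorem 4.1 (One Unimodal Step Equals Two Gaussian Steps).** *For every $T\ge1$ and $\log K=o(D)$,*

$$\lim_{D\to\infty}\mathcal R_{D,T}(\mathcal U_K)=\lim_{D\to\infty}\mathcal R_{D,T}(\mathcal{LC})=2T\log\cosh\frac\Lambda{2T},$$

$$\lim_{D\to\infty}\mathcal R_{D,T}(\mathcal G)=\lim_{D\to\infty}\mathcal R_{D,T}(\mathcal G_{\rm iso})=T\log\cosh\frac\Lambda T.$$

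*In every dimension, the worst-case errors per coordinate are at most these values under the schedule*

$$\bar\alpha_t=\bar\alpha_T+(1-\bar\alpha_T)\,\frac{\tanh\big(\Lambda(1-t/T)\big)}{\tanh\Lambda}.\tag{4}$$

*Proof.* See Appendix D. ∎

**Remark 4.1.** For large $T$, the two values are asymptotic to $\Lambda^2/(4T)$ and $\Lambda^2/(2T)$. In particular, the $1/T^2$ rate of full-covariance denoisers for a fixed target (Akhtar et al., 2026) cannot be strengthened to a bound $O(D/T^2)$ that is uniform over $\mathcal Q_D$.

> ***Takeaway:*** In the high-dimensional worst case, $T$ steps of the best unimodal denoiser give the same error as $2T$ isotropic Gaussian steps.

### 4.2 Schedules Tuned to the Data

The hard mixture in Theorem 4.1 depends on the schedule. A single mixture can defeat all schedules, with a smaller constant.

**Theorem 4.2 (Bottleneck under Tuned Schedules).** *Fix $T$ and $\bar\alpha_T$, and let $\log K=o(D)$. There are finite Gaussian mixtures $q_D\in\mathcal Q_D$ with*

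$$\inf_{\text{schedules}}\mathcal E(\mathcal U_K)\ge\frac{D\log\cosh\Lambda}{3T}-o(D).$$

*Proof.* See Appendix E. ∎

## 5 Numerical Illustration

The table evaluates the limits in Theorem 4.1 for $\sigma=0.01$ and $\bar\alpha_T\to0$, in nats per coordinate. No models were trained.

| Steps $T$ | 1 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|
| Gaussian denoisers | 4.61 | 3.92 | 2.80 | 1.64 | 0.86 |
| Unimodal denoisers | 3.92 | 2.80 | 1.64 | 0.86 | 0.44 |

## 6 Future Work

Like those of Li et al., our lower bounds concern the law of the whole chain, and they do not bound the error of the final sample alone. They are also asymptotic in $D$ for fixed $T$, and it would be useful to let $T$ grow with $D$. Two constants remain open: the one for data-tuned schedules, and the one for mixtures of $e^{cD}$ unimodal components. The soft mixture denoiser of Li et al. has a continuum of components, so our lower bounds do not apply to it.

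## A Proof of Proposition 3.1

Let $X\sim q$, translated so that $\mathbb EX=0$. Put $S=-\nabla\log q(X)$ and write $\|U\|=(\mathbb E|U|^2)^{1/2}$. The entropy $h(q)$ is finite by (1) and the finiteness of the variance.

**The projection.** We use Theorem 2.2 and Remark 2.3 of Dümbgen et al. (2011). For a law with a density $q$ and a finite first moment, the functional $\int\psi q-\int e^\psi$ has a finite maximum over upper semicontinuous concave functions $\psi$. The maximizer is unique, $p=e^\psi$ is a probability density, and

$$\int fp\le\int fq\qquad\text{for every convex }f.\tag{5}$$

Differentiating the functional along $\lambda\psi$ at $\lambda=1$ gives $\int\psi q=\int\psi p$. Hence

$$\mathrm{KL}(q\,\|\,p)=h(p)-h(q).\tag{6}$$

**The ball.** By (5) and Strassen's theorem (1965), there is a coupling of $X$ and $Z\sim p$ with $\mathbb E[X\mid Z]=Z$. For it, $\mathbb E\langle X,Z\rangle=\|Z\|^2$.

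We now switch to the coupling that maximizes $\mathbb E\langle X,Z\rangle$. It has the form $Z=\nabla\varphi(X)$ with $\varphi$ convex (Brenier, 1991). By maximality, $\mathbb E\langle X,Z\rangle\ge\|Z\|^2$, which is equivalent to

$$\|Z-X/2\|\le\|X\|/2.\tag{7}$$

**The entropy gain.** Since $q>0$, the function $\varphi$ is finite everywhere. Its almost-everywhere Hessian satisfies $q=p(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere (McCann, 1997). The AM–GM and Jensen inequalities give

$$h(p)-h(q)=\mathbb E\log\det\nabla^2\varphi(X)\le D\log\frac{\mathbb E\operatorname{tr}\nabla^2\varphi(X)}D.\tag{8}$$

The distributional Laplacian of a convex function dominates its almost-everywhere Laplacian. Let $\chi_r$ be a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on the ball of radius $r$, with gradient $O(1/r)$. Then

$$\int\chi_rq\operatorname{tr}\nabla^2\varphi\le-\int\langle\nabla(\chi_rq),\nabla\varphi\rangle=\mathbb E[\chi_r(X)\langle S,Z\rangle]+O(\|Z\|/r).$$

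Letting $r\to\infty$ gives $\mathbb E\operatorname{tr}\nabla^2\varphi(X)\le\mathbb E\langle S,Z\rangle$. Integration by parts with the same cutoffs gives $\mathbb E\langle S,X\rangle=D$. By (7),

$$\mathbb E\langle S,Z\rangle=\frac D2+\mathbb E\langle S,Z-X/2\rangle\le\frac{D+\|S\|\,\|X\|}2=D\,\frac{1+\rho(q)}2.$$

Together with (6) and (8), this proves the proposition. ∎

## B Proof of Theorem 3.1

Let $q_t$ be the density of $y_t$, and put $\mathsf J_t=\mathsf J(q_t)=D/(s_t+P_t)$ and $\nu=s_t-s_{t-1}$. Let $q^y$ be the density of $y_{t-1}$ given $y_t=y$. It is positive and smooth, with score $\nabla\log q_{t-1}(x)+(y-x)/\nu$. Since $n_t$ is centered and independent of $y_{t-1}$,

$$\mathbb E\,\mathsf J(q^{y_t})=\mathsf J_{t-1}+D/\nu.$$

Tweedie's formula $\mathbb E[n_t\mid y_t]=-\nu\nabla\log q_t(y_t)$ gives

$$\mathbb E\,\mathsf V(q^{y_t})=\nu D-\nu^2\mathsf J_t.$$

The product of these two expectations is

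$$D^2\Big(1+\frac\nu{s_{t-1}+P_{t-1}}\Big)\Big(1-\frac\nu{s_t+P_t}\Big)=D^2\rho_t(P)^2.$$

By Cauchy–Schwarz,

$$1\le\mathbb E\,\rho(q^{y_t})\le\rho_t(P).\tag{9}$$

Equations (2) and (9) give $P_t\ge P_{t-1}$. Tweedie's formula for $x_0=m+\sigma\xi$ gives $\mathsf J_0\le D/\sigma^2$, so $P_0\ge\sigma^2$. Finally, $\rho(q_T)\ge1$ and $\mathsf V(q_T)\le D(1+s_T)$ give $P_T\le1$. Thus $P$ is a profile.

For the log-concave bound, use the projection of $q^y$ as the denoiser. The projection is continuous from the Wasserstein-1 distance to $L^1$ (Dümbgen et al., 2011, Theorem 2.15), so it depends continuously on $y$. The lower limit of its averages over balls of radius $1/n$ is a jointly measurable log-concave version. Proposition 3.1, Jensen's inequality and (9) now give the first bound.

For the second bound, use the isotropic Gaussian with the mean and total variance of $q^y$, and apply (1) in the same way. ∎

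## C Proof of Theorem 3.2

We introduce codes with a sharp noise threshold, analyze one denoising step, and then superpose one code for each step.

### C.1 Threshold codes

**Lemma C.1.** *Let $a,\tau>0$ and $R=\frac12\log(1+a/\tau)$. There are random vectors $c\in\mathbb R^D$, each uniform on $\lceil e^{DR}\rceil$ points, with the following properties. Here $\xi\sim\mathcal N(0,I)$ is independent of $c$.*

- *(C1) $aD-o(D)\le\mathsf V(c)\le aD$ and $|\mathbb Ec|^2=o(D)$.*
- *(C2) If $\tau_D\to\tau'>\tau$, the total variation distance between $c+\sqrt{\tau_D}\,\xi$ and $\mathcal N(0,(a+\tau_D)I)$ tends to $0$.*
- *(C3) If $\tau_D\to\tau'<\tau$, then $c$ can be recovered from $c+\sqrt{\tau_D}\,\xi$ with error probability tending to $0$.*

We call such a sequence an *$(a,\tau)$-code*.

*Proof.* Draw $N=\lceil e^{DR}\rceil$ points independently from $\mathcal N(0,aI)$. For a fixed noise variance $\tau'$, let $\imath$ be the information density of the Gaussian channel with this input law. Two standard bounds hold for every real $\gamma$:

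- The expected total variation distance in (C2) is at most $\Pr(\imath>\gamma)+\sqrt{e^\gamma/N}$. This is the soft covering lemma (Han & Verdú, 1993; Cuff, 2013, Section VII).
- The expected decoding error in (C3) is at most $\Pr(\imath\le\gamma)+Ne^{-\gamma}$ (Shannon, 1957).

Now $\imath/D\to\frac12\log(1+a/\tau')$ in probability. Taking $\gamma/D$ between this limit and $R$ makes the relevant expectation tend to $0$.

The variable $N\mathsf V(c)/a$ is chi-squared with $(N-1)D$ degrees of freedom, so $\mathsf V(c)\le aD$ with probability at least $1/2$. The rest of (C1) holds in probability by the law of large numbers.

A diagonal choice therefore gives point sets satisfying (C1), together with (C2) and (C3) for all constant rational noise variances. Adding noise decreases total variation distance and cannot help decoding. This extends both properties to convergent sequences $\tau_D$. ∎

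### C.2 One denoising step

**Lemma C.2.** *Let $b_D\to b>0$ and $\nu_D\to\nu$, with $b<\tau<b+\nu$. Let $c,w,n$ be independent, where $c$ is an $(a,\tau)$-code and $n\sim\mathcal N(0,\nu_DI)$. Assume that $w=m+\sigma\xi$ with $\xi$ standard Gaussian and independent of $m$, that $\mathbb E|w|^2=bD+o(D)$, and that $\mathrm{TV}(w,\mathcal N(0,b_DI))\to0$.*

*Put $X=c+w$ and $Y=X+n$. Define $0<\theta<\phi<\pi/2$ by*

$$\cos^2\theta=\frac{1+a/(b+\nu)}{1+a/\tau},\qquad \cos^2\phi=\frac{1+a/(b+\nu)}{1+a/b}.$$

*If $\log K=o(D)$, every sequence of $\mathcal U_K$-denoisers satisfies*

$$\mathbb E[-\log p(X\mid Y)]-h(X\mid Y)\ge D\log\frac{\cos\theta\,\cos(\phi-\theta)}{\cos\phi}-o(D).\tag{10}$$

*For $\mathcal G$-denoisers, the left side is at least $D\log(\cos\theta/\cos\phi)-o(D)$.*

A related correlation formula appears in the information-constrained transport inequality of Bai et al. (2023). We do not use that result.

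*Proof.* We suppress the index $D$ on convergent scalars. Let $z\sim\mathcal N(0,I)$ be independent of everything else.

**Step 1: Gaussian comparison.** A *form* is a linear combination of $c,w,n,z$ with convergent scalar coefficients. A star denotes the same expression with $c$ and $w$ replaced by independent $\mathcal N(0,aI)$ and $\mathcal N(0,b_DI)$ vectors. By (C1) and independence, every form satisfies

$$\mathbb E|F|^2=\mathbb E|F^*|^2+o(D).\tag{11}$$

Now let $F=(F_1,\dots,F_j)$ be a list of forms that includes $Y$ and whose limiting coefficient vectors are linearly independent. We claim that

$$\lim_{D\to\infty} I(c^*;F^*)/D<R\quad\Longrightarrow\quad h(F)=h(F^*)+o(D).\tag{12}$$

For the upper bound, $h(F)$ is at most the cross-entropy against the density $f^*$ of $F^*$. The function $-\log f^*$ is a constant plus a sum of squared norms of forms, so (11) applies.

For the lower bound, the hypothesis implies that $c$ is not in the limiting span of the forms. They therefore remain linearly independent when their $c$ terms are deleted. Conditioning on $(c,m)$ shows that the density $f$ of $F$ is at most $e^{O(D)}$.

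Replace $w$ by $w^*$, at a cost $o(1)$ in total variation. An invertible linear change of the $j$ forms then turns the list into

$$(c+\sqrt{\tau'}\,\xi_1,\ \xi_2,\dots,\xi_j),$$

where the $\xi_i$ are independent standard Gaussians, independent of $c$, and $\frac12\log(1+a/\tau')=I(c^*;F^*)/D$. The limit of $\tau'$ exceeds $\tau$, so (C2) gives $\mathrm{TV}(F,F^*)\to0$.

Fix $\varepsilon>0$. The set $\Omega=\{f>e^{-h(F^*)+\varepsilon D}\}$ has volume at most $e^{h(F^*)-\varepsilon D}$. With probability tending to $1$, we have $f^*(F^*)\le e^{-h(F^*)+\varepsilon D/2}$. Hence $\Pr(F^*\in\Omega)\to0$, and so $\Pr(F\in\Omega)\to0$. Since $-\log f\ge-O(D)$ everywhere, $h(F)\ge h(F^*)-\varepsilon D-o(D)$. This proves (12).

**Step 2: the posterior has low entropy.** Put

$$\kappa^2=\frac{(a+b)\nu}{a+b+\nu},\qquad h_0=\frac D2\log(2\pi e\kappa^2).$$

We have $h(X)\le H(c)+h(w)\le DR+\frac D2\log(2\pi eb)+o(D)$. Since $\tau<b+\nu$, (12) applies to $Y$ alone. Therefore

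$$h(X\mid Y)=h(X)+h(n)-h(Y)\le h_0+D\log\frac{\cos\phi}{\cos\theta}+o(D).\tag{13}$$

**Step 3: an average with high entropy.** Give the forms the inner product equal to their starred covariance per coordinate. Let $e_1$ be the unit form along the part of $c$ orthogonal to $Y$. Let $e_2$ be the unit form along $\nu w-bn$, which is orthogonal to both $c$ and $Y$. From

$$X=\frac{\nu c+bY}{b+\nu}+\frac{\nu w-bn}{b+\nu},\qquad \frac{b\nu}{b+\nu}=\kappa^2\cos^2\phi,$$

we obtain

$$X=\lambda Y+\kappa(e_1\sin\phi+e_2\cos\phi),\qquad \lambda=\frac{a+b}{a+b+\nu}.$$

Fix $\theta'\in(0,\theta)$ and set

$$G=\lambda Y+\kappa\cos(\phi-\theta')\,(e_1\sin\theta'+e_2\cos\theta').$$

The form $X-G$ is orthogonal to $Y$ and $G$, and has squared length $\delta=\kappa^2\sin^2(\phi-\theta')$. Given $Y^*$, observing $G^*$ multiplies the conditional variance of $c^*$ by $\cos^2\theta'$. So, in the limit,

$$\frac{I(c^*;Y^*,G^*)}D=\frac12\log\Big(1+\frac a{b+\nu}\Big)-\log\cos\theta'<R.$$

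Appending the form $\widetilde X=X+\zeta z$ raises this quantity by at most $\frac12\log(1+\kappa^2/\zeta^2)$. Fix $\zeta$ so large that it stays below $R$. Applying (12) to $(Y,G,\widetilde X)$ and its sublists gives

$$h(G\mid Y)=h_0+D\log\cos(\phi-\theta')+o(D),\tag{14}$$

$$h(\widetilde X\mid Y,G)=\tfrac D2\log\big(2\pi e(\delta+\zeta^2)\big)+o(D),\tag{15}$$

$$h(\widetilde X\mid Y)=\tfrac D2\log\big(2\pi e(\kappa^2+\zeta^2)\big)+o(D).\tag{16}$$

Let $L$ be any discrete function of $(X,Y)$ with $H(L)=o(D)$, and put $M=\mathbb E[X\mid Y,G,L]$. The Gaussian maximum-entropy bound gives

$$h(\widetilde X\mid Y,G)-H(L)\le h(\widetilde X\mid Y,G,L)\le\frac D2\log\Big(2\pi e\Big(\frac{\mathbb E|X-M|^2}D+\zeta^2\Big)\Big).$$

With (15), this shows $\mathbb E|X-M|^2\ge\delta D-o(D)$. By (11), $\mathbb E|X-G|^2=\delta D+o(D)$. Orthogonality of conditional expectation then gives

$$\mathbb E|M-G|^2=\mathbb E|X-G|^2-\mathbb E|X-M|^2=o(D).\tag{17}$$

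**Step 4: unimodal mixtures.** Given $(Y,c,m)$, the vector $X$ is Gaussian with some mean $B$ and covariance $v_0I$, where $v_0=\sigma^2\nu/(\sigma^2+\nu)$. Thus $X-B\sim\mathcal N(0,v_0I)$ is independent of $(Y,B)$.

Let $p=\sum_{k\le K}\pi_kp_k$ be a $\mathcal U_K$-denoiser. By (13), it suffices to show

$$\mathbb E[-\log p(X\mid Y)]\ge h_0+D\log\cos(\phi-\theta)-o(D).\tag{18}$$

We may assume that the left side is at most $h_0$. Put $\ell=\lceil-\log p(X\mid Y)\rceil$. Let $k$ be the first index with $p_k(X\mid Y)\ge p(X\mid Y)$, and let $L=(k,\ell)$.

The conditional density of $X$ given $Y$ is at most $(2\pi v_0)^{-D/2}$, so $\mathbb E\,p(X\mid Y)\le e^{O(D)}$. Hence $\mathbb E(\log p)_+\le\log(1+\mathbb Ep)=O(D)$, and so $\mathbb E|\ell|=O(D)$. An integer variable with this first moment has entropy $O(\log D)$. Therefore $H(L)\le\log K+O(\log D)=o(D)$, and (17) holds.

Let $A$ be the closure of $\{x:p_k(x\mid Y)\ge e^{-\ell}\}$. This set is convex and is determined by $(Y,L)$. It has volume at most $e^\ell$. It contains $X$, so it also contains the conditional mean $M$.

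Draw $(X',B')$ from the conditional law of $(X,B)$ given $(Y,L)$, conditionally independently of all other variables. Fix $\eta\in(0,1)$ and set

$$Z=(1-\eta)M+\eta X',\qquad \mathcal C=(Y,L,B').$$

Convexity gives $Z\in A$. Consequently

$$\mathbb E\ell\ge h(Z\mid\mathcal C)=h(Z\mid G,\mathcal C)+h(G\mid\mathcal C)-h(G\mid Z,\mathcal C).\tag{19}$$

We bound the three terms in turn. Since $M$ is a function of $(G,Y,L)$,

$$h(Z\mid G,\mathcal C)=D\log\eta+h(X\mid Y,L,B)\ge D\log\eta+\tfrac D2\log(2\pi ev_0)-H(L).$$

By conditional independence,

$$h(G\mid\mathcal C)=h(G\mid Y,L)\ge h(G\mid Y)-H(L).$$

These two bounds and the finite second moments also show that every entropy in (19) is finite. For the last term, note that

$$G-\frac{Z-\eta B'}{1-\eta}=(G-M)-\frac\eta{1-\eta}(X'-B').$$

By (17), this vector has mean square $Dv_0\eta^2/(1-\eta)^2+o(D)$. Hence

$$h(G\mid Z,\mathcal C)\le D\log\frac\eta{1-\eta}+\tfrac D2\log(2\pi ev_0)+o(D).$$

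Substituting into (19) and using (14), we get

$$\mathbb E[-\log p(X\mid Y)]\ge\mathbb E\ell-1\ge h_0+D\log\big((1-\eta)\cos(\phi-\theta')\big)-o(D).$$

Letting $\eta\downarrow0$ and $\theta'\uparrow\theta$ after $D\to\infty$ proves (18), and hence (10).

**Step 5: Gaussian denoisers.** Let $\mu$ be a uniformly chosen eigenvalue of $\operatorname{Cov}(X\mid Y)$. Then $\mu\ge v_0$. Applying (11) to $X-\lambda Y$ gives $\mathbb E\mu\le\kappa^2+o(1)$. By (16) and the maximum-entropy bound,

$$\mathbb E\log(\mu+\zeta^2)\ge\log(\kappa^2+\zeta^2)-o(1).$$

So $r=(\mu+\zeta^2)/(\kappa^2+\zeta^2)$ satisfies $\mathbb E[r-1-\log r]\to0$, which forces $\mu\to\kappa^2$ in probability. Since $\mu\ge v_0$, we obtain $\mathbb E\log\mu\ge\log\kappa^2-o(1)$.

Every Gaussian denoiser has cross-entropy at least $\frac D2\mathbb E\log(2\pi e\mu)\ge h_0-o(D)$. Subtracting (13) completes the proof. ∎

### C.3 All steps at once

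For use in Appendix D, we prove slightly more than Theorem 3.2. We allow the noise levels to depend on $D$ and converge to limits $s_0\le\dots\le s_T$, provided that $P_t=P_{t-1}$ whenever $s_t=s_{t-1}$. The numbers $\rho_t(P)$ are computed from the limits. Put

$$a_t=P_t-P_{t-1},\qquad b_t=P_{t-1}+s_{t-1},\qquad \nu_t=s_t-s_{t-1}.$$

If $a_t>0$, choose $\tau_t\in(b_t,b_t+\nu_t)$ and let $c_t$ be an $(a_t,\tau_t)$-code. Otherwise let $c_t=0$. Take these vectors independent, and define the data by

$$x_0=c_1+\dots+c_T+\sqrt{P_0}\,\xi.$$

This is a finite Gaussian mixture, and it lies in $\mathcal Q_D$ by (C1). Write $y_t=U_t+W_t$, where

$$U_t=\sum_{k>t}c_k,\qquad W_0=\sqrt{P_0}\,\xi,\qquad W_t=W_{t-1}+c_t+n_t.$$

**The lower layers look Gaussian.** By induction and (C2), $W_t$ is within $o(1)$ in total variation of $\mathcal N(0,(P_t+s_t^{(D)})I)$, where $s_t^{(D)}$ is the actual noise level. By (C1), $\mathbb E|W_t|^2=(P_t+s_t)D+o(D)$. Since $P_0\ge\sigma^2$, Lemma C.2 applies to $(c,w,n)=(c_t,W_{t-1},n_t)$ whenever $a_t>0$.

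**The upper layers are decodable.** The total variation estimate, (C3) and Fano's inequality give $H(c_t\mid c_t+W_{t-1})=o(D)$. By data processing,

$$H(U_{t-1}\mid y_{t-1})\le H(U_t\mid y_{t-1})+H(c_t\mid y_{t-1},U_t)\le H(U_t\mid y_t)+o(D).$$

Since $U_T=0$, we obtain $H(U_t\mid y_t)=o(D)$ for all $t$.

**Reduction to one step.** If $a_t=0$, then $\rho_t(P)=1$ and there is nothing to prove. Otherwise put $X=c_t+W_{t-1}$ and $Y=W_t$. Then $(y_{t-1},y_t)=(U_t+X,U_t+Y)$, with $U_t$ independent of $(X,Y)$. Therefore

$$h(y_{t-1}\mid y_t)\le h(X\mid Y)+H(U_t\mid y_t)=h(X\mid Y)+o(D).$$

For each fixed $u$, the kernel $p(u+x\mid u+y)$ is a denoiser of the same class as $p$. Averaging over $U_t$ gives

$$\mathcal M_t(\mathcal F)\ge\inf_p\mathbb E[-\log p(X\mid Y)]-h(X\mid Y)-o(D).$$

In Lemma C.2 we have $\cos\phi=1/\rho_t(P)$, and $\theta$ ranges over $(0,\phi)$ as $\tau_t$ varies. For $\mathcal U_K$, choose $\tau_t$ so that $\theta=\phi/2$. Then

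$$\frac{\cos\theta\,\cos(\phi-\theta)}{\cos\phi}=\frac{1+\cos\phi}{2\cos\phi}=\frac{1+\rho_t(P)}2,$$

which proves the first claim.

For $\mathcal G$, choose $\tau_t$ so that $\cos\theta\ge e^{-\varepsilon}$. This gives $\mathcal M_t(\mathcal G)\ge D(\log\rho_t(P)-\varepsilon)-o(D)$ for all $t$. A diagonal choice with $\varepsilon\to0$ proves the second claim. ∎

## D Proof of Theorem 4.1

**A change of variables.** The first expression in (2) is a cross-ratio of the points $-P_t,-P_{t-1},s_{t-1},s_t$, so it is invariant under Möbius maps. By (3), the increasing quadruples

$$(-1,\,-\sigma^2,\,0,\,s_T)\qquad\text{and}\qquad(-e^{2\Lambda},\,-1,\,1,\,e^{2\Lambda})$$

both have cross-ratio $\cosh^2\Lambda$. Hence a real Möbius map $\Psi$ sends the first to the second. It preserves cyclic order, so it maps $[-1,s_T]$ increasingly onto $[-e^{2\Lambda},e^{2\Lambda}]$.

Put $u_t=\Psi(s_t)$ and $v_t=-\Psi(-P_t)$. Both are nondecreasing sequences in $[1,e^{2\Lambda}]$, with $u_0=1$ and $u_T=e^{2\Lambda}$, and

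$$\rho_t^2=\frac{(u_t+v_{t-1})(u_{t-1}+v_t)}{(u_{t-1}+v_{t-1})(u_t+v_t)}.$$

**Lower bounds.** For each $D$, take a schedule within $o(1)$ of the infimum defining $\mathcal R_{D,T}$. Pass to a subsequence that attains the lower limit and along which the noise levels converge. This is possible because they lie in $[0,s_T]$.

For the limiting levels, choose the profile with $v_t=u_t$. It satisfies the condition of Appendix C.3. With $\lambda_t=\frac12\log(u_t/u_{t-1})$, we have

$$\rho_t=\cosh\lambda_t,\qquad \frac{1+\rho_t}2=\cosh^2\frac{\lambda_t}2,\qquad \sum_t\lambda_t=\Lambda.$$

Appendix C.3 and the convexity of $\log\cosh$ give

$$\liminf_D\mathcal R_{D,T}(\mathcal U_K)\ge2T\log\cosh\frac\Lambda{2T},\qquad \liminf_D\mathcal R_{D,T}(\mathcal G)\ge T\log\cosh\frac\Lambda T.$$

**Upper bounds.** Take $u_t=r^{2t}$ with $r=e^{\Lambda/T}$, and put $\gamma=\cosh(\Lambda/T)$. Consider any profile. Lowering $v_0$ to $u_0$ and raising $v_T$ to $u_T$ can only increase the $\rho_t$, so assume $v_0=u_0$ and $v_T=u_T$. Define

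$$A_t=\frac{ru_t+v_t/r}{u_t+v_t},\qquad B_t=\frac{u_t/r+rv_t}{u_t+v_t}.$$

Then $\rho_t^2=A_{t-1}B_t$, $A_t+B_t=2\gamma$ and $A_0=B_T=\gamma$. By AM–GM,

$$\prod_{t=1}^T\rho_t^2=\gamma^2\prod_{t=1}^{T-1}A_tB_t\le\gamma^{2T}.$$

Cauchy–Schwarz gives $(1+\rho_t)^2\le(1+A_{t-1})(1+B_t)$. So, by AM–GM again,

$$\prod_{t=1}^T(1+\rho_t)^2\le(1+\gamma)^2\prod_{t=1}^{T-1}(1+A_t)(1+B_t)\le(1+\gamma)^{2T}.$$

By Theorem 3.1, for every $D$ and every $q\in\mathcal Q_D$,

$$\mathcal E(\mathcal G_{\rm iso})\le DT\log\cosh\frac\Lambda T,\qquad \mathcal E(\mathcal{LC})\le DT\log\frac{1+\gamma}2=2DT\log\cosh\frac\Lambda{2T}.$$

The inclusions $\mathcal G_{\rm iso}\subset\mathcal G$ and $\mathcal{LC}\subset\mathcal U_K$ now give all four limits.

**The schedule.** Invariance of the cross-ratio of $(-1,-\sigma^2,0,s_t)$ gives

$$(1-\bar\alpha_t)(\sigma^{-2}-1)=\frac{(u_t-1)(e^{2\Lambda}-1)}{2(u_t+e^{2\Lambda})}.$$

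Divide by the same identity at $t=T$ and insert $u_t=e^{2\Lambda t/T}$. The result is

$$\frac{1-\bar\alpha_t}{1-\bar\alpha_T}=\frac{\sinh(\Lambda t/T)}{\sinh\Lambda\,\cosh(\Lambda(1-t/T))}=1-\frac{\tanh(\Lambda(1-t/T))}{\tanh\Lambda},$$

which is (4). ∎

## E Proof of Theorem 4.2

Put $a=1-\sigma^2$ and $C(s)=\frac12\log\big(1+a/(\sigma^2+s)\big)$. By (3), $\Delta:=C(0)-C(s_T)=\log\cosh\Lambda$.

Fix $N$, and let $R_1,\dots,R_N$ be the midpoints of $N$ equal subintervals of $[C(s_T),C(0)]$. Let $c_j$ be a code from Lemma C.1 with variance parameter $a$ and rate $R_j$. Let $q^{(j)}$ be the law of $c_j-\mathbb Ec_j+\sigma\xi$, and put $q=\frac1N\sum_jq^{(j)}$. Then $q\in\mathcal Q_D$. Centering does not change the errors of $q^{(j)}$.

Cross-entropy is linear in the data law, and revealing $j$ lowers conditional entropy by at most $\log N$. Hence, for the class $\mathcal U_K$ and every schedule,

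$$\mathcal M_t(q)\ge\frac1N\sum_j\mathcal M_t(q^{(j)})-\log N.\tag{20}$$

Take any sequence of schedules and pass to a subsequence along which the noise levels converge. Put $\Delta_t=C(s_{t-1})-C(s_t)$ for the limiting levels, so that $\sum_t\Delta_t=\Delta$.

Suppose that $r=R_j-C(s_t)$ lies in $(0,\Delta_t)$. Then Lemma C.2 applies to step $t$ of $q^{(j)}$, with Gaussian $w$, $b=\sigma^2+s_{t-1}$, $\cos\theta=e^{-r}$ and $\cos\phi=e^{-\Delta_t}$. The coefficient of $D$ in (10) is

$$\log\Big(1+\sqrt{(e^{2r}-1)(e^{2\Delta_t}-1)}\Big)-2r\ \ge\ 2\sqrt{r\Delta_t}-2r.$$

The inequality is Cauchy–Schwarz applied to the power series of the two factors.

Define $f$ on $[C(s_T),C(0)]$ by $f(C(s_t)+r)=2\sqrt{r\Delta_t}-2r$ for $0\le r\le\Delta_t$. On the $t$-th interval, $f$ rises from $0$ to $\Delta_t/2$ and returns to $0$, and its integral is $\Delta_t^2/3$. Its total variation is therefore $\Delta$, and

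$$\frac1N\sum_jf(R_j)\ge\frac1\Delta\sum_t\frac{\Delta_t^2}3-\frac\Delta N\ge\frac\Delta{3T}-\frac\Delta N.$$

The sequence of schedules was arbitrary, so summing (20) over $t$ gives

$$\liminf_{D\to\infty}\ \frac1D\inf_{\text{schedules}}\mathcal E(\mathcal U_K)\ge\frac\Delta{3T}-\frac\Delta N.$$

A diagonal choice with $N\to\infty$ completes the proof. ∎
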